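\documentclass[11pt]{amsart}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\bphi}{\overline{\Phi}}
\newcommand{\pf}[1]{\vskip.2in\noindent{\bf Proof of #1.}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{Exact concentration inequalities from Stein's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the smallest tail bound implied by the hypotheses of Chatterjee's concentration theorem for exchangeable pairs, at every threshold and for all values of the parameters. We also find the true order of the tail in the non-Gaussian extension due to Chatterjee and Dey, and the best constant in the moment inequality for every real exponent. The two-sided bounds hold unchanged in Hilbert space.
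\end{abstract}

\maketitle

\section{Introduction and results}\label{intro}
Chatterjee \cite{thesis, chatterjee07} turned the exchangeable pairs of Stein \cite{stein86} into a tool for proving concentration under dependence. In his framework a centered random variable $W$ comes with a nonnegative random variable $\Delta$, which is computed from one step of a reversible Markov chain and acts as a local variance. The main theorem of \cite{chatterjee07} (Theorem 1.5 there) says that if $\Delta\le BW+C$ with $B,C\ge0$, then, under an exponential moment condition,
\begin{equation}\label{old}
\pp\{W\ge t\}\le \exp\Bigl(-\frac{t^2}{2C+2Bt}\Bigr),\qquad \pp\{W\le -t\}\le \exp\Bigl(-\frac{t^2}{2C}\Bigr).
\end{equation}
It also says that $\ee W^{2k}\le(2k-1)^k\,\ee\Delta^k$ for positive integers $k$. Chatterjee and Dey \cite{cd10} later treated the hypothesis $\Delta\le\psi(|W|)$, for $\psi$ of subquadratic growth, and obtained a tail of order $\exp(-t^2/2\psi(t))$.

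None of these tail bounds has the right order in general. In this paper we compute the supremum of $\pp\{W\ge t\}$ exactly when $\Delta\le AW^2+BW+C$ with $A<1/2$, which covers both halves of \eqref{old}. For every $\psi$ of Chatterjee and Dey we determine the supremum up to a constant factor, improving their exponent. The only integrability that we assume is a first moment.

We begin with three examples, then state the abstract theorems, and close the section with a brief account of related work. All proofs are deferred to section \ref{proofs}.

\subsection{Sums over a random permutation}
Let $S=\sum_{i=1}^n a_{i\pi(i)}$, where $a_{ij}\in[0,1]$ and $\pi$ is a uniform random permutation, and suppose that $\mu=\ee S>0$. The upper tail bound in \cite{chatterjee07} is $\exp(-t^2/(4\mu+2t))$. The same pair, with the same estimate for $\Delta$, gives the following.

\begin{prop}\label{perm}
Let $t>1+\sqrt{1+2\mu}$ and $y=(t+2\mu)(1-2/t)$. Then
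\[
\pp\{S-\mu\ge t\}\le \frac{t-2}{2(t-1)+2(t^2-2t-2\mu)\,e^{y}y^{-2\mu}\int_0^y x^{2\mu-1}e^{-x}\,dx}.
\]
\end{prop}
\noindent For $\mu=1$ and $t=6$ this is about $0.0125$, in place of $0.105$. Far out in the tail, Bennett-type bounds such as those of Polaczyk \cite{polaczyk} are stronger. They use more about permutations than the size of $\Delta$.

\subsection{The mean field equation in the Curie-Weiss model}
Let $\beta\ge0$ and $\eta\in\rr$. Draw $\sigma\in\{-1,1\}^n$ with probability proportional to
\[
\exp\Bigl(\frac{\beta}{n}\sum_{i<j}\sigma_i\sigma_j+\beta\eta\sum_i\sigma_i\Bigr),
\]
and let $m=\frac1n\sum_i\sigma_i$. Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bphi=1-\Phi$.

\begin{prop}\label{curie}
For all $\beta$, $\eta$, $n$ and $t>0$,
\[
\pp\Bigl\{|m-\tanh(\beta m+\beta\eta)|\ge\frac{\beta}{n}+\frac{t}{\sqrt n}\Bigr\}\le e^2\,\bphi\Bigl(\frac{t}{\sqrt{2(1+\beta)}}\Bigr).
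\]
\end{prop}
\noindent The bound in \cite{chatterjee07} is $2\exp(-t^2/4(1+\beta))$, so we gain a factor of order $1/t$ at every temperature.

\subsection{The critical temperature}
When $\beta=1$ and $\eta=0$, the law of $n^{1/4}m$ converges to the density proportional to $e^{-x^4/12}$ (see \cite{en78}). Hence so does the law of $n^{1/4}\tanh m$. Chatterjee and Dey proved a tail bound $2e^{-ct^4}$, uniformly in $n$, with an unspecified $c>0$.

\begin{prop}\label{crit}
If $\beta=1$ and $\eta=0$, then for all $n$ and $t>0$,
\[
\pp\{n^{1/4}|\tanh m|\ge t\}\le K\,t^{-3}e^{-t^4/12},
\]
where $K$ is an absolute constant.
\end{prop}
\noindent The limit law shows that neither $1/12$ nor the power $t^{-3}$ can be improved. Given our estimate for $\Delta$, the theorem of \cite{cd10} would yield an exponent of at most $t^4/18$. Precise tail estimates for this model are also available by direct computation \cite{canpham}. The point of the example is that the abstract theorem now loses only a constant.

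\subsection{The abstract results}\label{theory}
Let $(X,X')$ be an exchangeable pair with values in a separable metric space, and let $\hh$ be a separable real Hilbert space with norm $|\cdot|$. Let $F=F(X,X')$ be a measurable $\hh$-valued function with $F(X',X)=-F(X,X')$ a.s.\ and $\ee|F|<\infty$. Put
\[
W=f(X):=\ee(F\mid X),\qquad W':=f(X'),\qquad \Delta:=\tfrac12\,\ee\bigl(|W-W'|\,|F|\bigm|X\bigr).
\]
For $\hh=\rr$ this is the setting of \cite{chatterjee07}.

We call the pair \emph{elementary} if $\hh=\rr$, $X$ takes finitely many real values, $f(x)=x$, and $F(x,y)$ is a constant multiple of $x-y$. We call a bound on a probability \emph{exact} if it equals the supremum of that probability over the elementary pairs that satisfy the hypothesis. Thus an exact bound cannot be improved by assuming boundedness, or Stein's linear regression condition.

Let $\psi(x)=Ax^2+Bx+C$, where $A<1/2$, $B\in\rr$ and $C>0$. Let $J=(\ell,r)$ be the largest open interval around $0$ on which $\psi>0$. For $x\in J$ define
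\begin{gather*}
\Lambda(x)=\int_0^x\frac{y\,dy}{\psi(y)},\qquad k(x)=e^{-\Lambda(x)},\qquad \rho(x)=\frac{k(x)}{\psi(x)},\\
M(x)=\frac1{k(x)}\int_\ell^x\rho(y)\,dy,\qquad N(x)=\frac1{k(x)}\int_0^x\rho(y)\,dy.
\end{gather*}
Up to normalization, $\rho$ is the Pearson density with Stein kernel $\psi$. The normal, gamma, beta and Student densities all arise in this way. Our main result is the following.

\begin{thm}\label{main}
Let $0<t<r$ and $a=t-2\psi(t)/t$.
\begin{enumerate}
\item[$(i)$] Suppose that $\hh=\rr$, and that $W\in\overline J$ and $\Delta\le\psi(W)$ a.s. Let $u$ be the positive root of $u(t+u)=2\psi(-u)$. Then
\[
\pp\{W\ge t\}\le Q(t):=\begin{cases}\dfrac{u}{t+u}&\text{if }a\le-u,\\[3mm]
\dfrac{1}{1+tM(a)+\psi(t)M'(a)}&\text{if }a>-u.\end{cases}
\]
\item[$(ii)$] Suppose that $\hh$ is arbitrary, $B=0$, and $\Delta\le\psi(|W|)$ a.s. Then
\[
\pp\{|W|\ge t\}\le Q_2(t):=\begin{cases}\min\Bigl\{1,\dfrac{C}{(1-A)t^2}\Bigr\}&\text{if }a\le0,\\[3mm]
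\dfrac{1}{1+tN(a)+\psi(t)N'(a)}&\text{if }a>0.\end{cases}
\]
\end{enumerate}
Both bounds are exact for all $A$, $B$, $C$, $t$ as above. If $r<\infty$, both probabilities vanish for $t\ge r$.
\end{thm}
\noindent The condition $W\in\overline J$ is automatic if $A\le0$ or $B=0$, because $\Delta\ge0$. The exact bound for the lower tail follows on replacing $W$ by $-W$ and $B$ by $-B$. When $a>-u$, the extremal law in $(i)$, which is a limit of elementary ones, has a density proportional to $\rho$ on $(\ell,a)$, atoms at $a$ and at $t$, and no other mass.

Taking $A=0$ gives the best possible form of \eqref{old}. (The case $C=0$ of \eqref{old} is trivial, since it forces $W=0$.)

\begin{cor}\label{affine}
Let $A=0$.
\begin{enumerate}
\item[$(i)$] For $t\le B+\sqrt{B^2+C}$ we have $Q(t)=u/(t+u)$, where $2u=\sqrt{(t+2B)^2+8C}-t-2B$. For $B+\sqrt{B^2+C}<t<r$,
\[
Q(t)=\frac{t-2B}{2(t-B)+2(t^2-2Bt-C)\,M(t-2B-2C/t)}.
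\]
\item[$(ii)$] Let $B\ge0$, and let $Z$ have density proportional to $\rho$, so that $Z$ is centered normal or centered gamma. Then $Q(t)\sim\frac12e^2\,\pp\{Z\ge t\}$ as $t\to\infty$.
\item[$(iii)$] If $\Delta\le1$ a.s., then for all $t>0$,
\[
\pp\{W\ge t\}\le\tfrac12e^2\,\bphi(t)\qquad\text{and}\qquad\pp\{|W|\ge t\}\le e^2\,\bphi(t),
\]
for $\hh=\rr$ and for arbitrary $\hh$ respectively. Neither constant can be lowered.
\end{enumerate}
\end{cor}

Next we allow a general growth function, with no smoothness assumption.

\begin{thm}\label{general}
Let $0\le\alpha<2$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(x)/x^\alpha$ positive and nonincreasing on $(0,\infty)$. Let $t_0$ be the positive solution of $\psi(t_0)=2t_0^2$, and let $\Lambda(t)=\int_0^tx\,dx/\psi(x)$. If $\Delta\le\psi(|W|)$ a.s., then for all $t>0$,
\[
\pp\{|W|\ge t\}\le192\,e^{10/(2-\alpha)}\;\frac{t_0}{t}\,e^{-\Lambda(t)}.
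\]
Conversely, for every such $\psi$ and every $t>t_0$, there is an elementary pair with $\Delta\le\psi(|W|)$ and
\[
\pp\{W\ge t\}\ge\frac14\,\frac{t_0}{t}\,e^{-\Lambda(t)}.
\]
\end{thm}
\noindent Theorem 2 of \cite{cd10} assumes that $0\le x\psi'(x)/\psi(x)\le\alpha$, which implies our condition, and that $W$ has moments of all orders. It gives the exponent $t^2/4\psi(t)$, or $t^2/2\psi(t)$ under a further condition on $\psi''$. One always has $\Lambda(t)\ge t^2/2\psi(t)$. For $\psi(x)=Bx^\alpha+C$ with $B>0$, the ratio of these two quantities tends to $2/(2-\alpha)$. We have not tried to optimize the constants in Theorem \ref{general}.

Finally, we have the sharp form of the moment inequality.

\begin{thm}\label{moment}
Let $c_2=1$ and $c_p=\max\{2,p-1\}$ for $p>2$. For every real $p\ge2$,
\[
\ee|W|^p\le c_p^{p/2}\,\ee\Delta^{p/2},
\]
and $c_p$ cannot be lowered, even for elementary pairs. For $0<p<2$ the inequality fails with every finite constant.
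\end{thm}
\noindent In particular, Chatterjee's $(2k-1)^k$ is optimal, and the best constant jumps at $p=2$. When $F$ is a multiple of $W-W'$, the upper bounds for $p=2$ and $p\ge3$ were proved for matrices by Mackey, Jordan, Chen, Farrell and Tropp \cite[section 7]{mjcft}. Their constant for $2<p<3$ is $2(p-1)$.

\subsection{Simplest example}
Let $\psi\equiv1$. Then $M=\Phi/\varphi$ and $a=t-2/t$, and
\[
Q(t)=\frac{\sqrt{t^2+8}-t}{\sqrt{t^2+8}+t}\quad(t\le1),\qquad
Q(t)=\frac{\varphi(a)}{2\varphi(a)+(t+a)\Phi(a)}\quad(t\ge1).
\]
At $t=1,2,3$ the values are $0.5$, $0.0804$ and $0.0049$, whereas \eqref{old} gives $0.607$, $0.135$ and $0.0111$.

To see how this case arises, let $X=(Y_1,\dots,Y_n)$, where the $Y_i$ are independent centered vectors in $\hh$ with $|Y_i|\le b_i$. Obtain $X'$ by replacing a uniformly chosen coordinate $Y_I$ with an independent copy $Y_I'$, and let $F=n(Y_I-Y_I')$. Then $W=\sum_iY_i$, and
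\[
\Delta=\frac12\sum_i\bigl(|Y_i|^2+\ee|Y_i|^2\bigr)\le v^2:=\frac12\sum_i\bigl(b_i^2+\ee|Y_i|^2\bigr).
\]
After scaling, we get $\pp\{|W|\ge tv\}\le Q_2(t)\le e^2\,\bphi(t)$ in every dimension.

\subsection{Stein's method}
The identity \eqref{identity} below, and the use of the trapezoid rule for test functions with a convex derivative, are Chatterjee's \cite{chatterjee07}. For affine $\psi$, his differential inequality already gives the bound $e^{-\Lambda(t)}$ if it is integrated without loss. His approach has been carried over to matrices \cite{mjcft, pmt} and to other couplings \cite{gg, gi, brw}.

The closest results to ours concern variables with a Stein kernel $\tau$, meaning that $\ee(Wh(W))=\ee(\tau(W)h'(W))$ for smooth $h$. One may think of this as an exchangeable pair with infinitesimal steps. In that setting the exponent $\Lambda$ comes from a formula for the density; see Nourdin and Viens \cite{nv} and Saumard \cite{saumard}. Eden and Viens \cite{ev} compare such variables with Pearson laws. For $A<1/2$ and $r=\infty$, under regularity conditions, they show that $\tau\le\psi$ implies $\pp\{W>t\}\le c\,\pp\{Z>t\}$ for any $c>(1-A)/(1-2A)$ and all large $t$. By Corollary \ref{affine}, this is false for exchangeable pairs: one step of length $2\psi(t)/t$ changes the answer. The formulas for the derivatives of $M$ in Lemma \ref{mills} belong to the known theory of Pearson laws (see Rapin and Swan \cite{rs}); we include a short proof.

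\subsection{Concentration inequalities}
Exponential bounds typically miss a factor of order $1/t$ \cite{talagrand}. Eaton \cite{eaton} and Pinelis \cite{pinelis} recovered it for Rademacher sums, with the constant $2e^3/9$, by using truncated cubics in place of exponentials. The constant $e^2/2$ occurs in Bentkus's comparison of martingales with binomial laws \cite{bentkus}. Our function \eqref{cubic} is in the same tradition. For real Rademacher sums the best constant is $3.178\ldots$ \cite{bd}, which may be compared with $e^2/2=3.694\ldots$ for the much larger class $\Delta\le1$.

We prove exactness in the manner usual for Chebyshev-type inequalities, by matching a test function with an extremal law. The right test objects turn out to be pairs $(h,g)$ in which $g$ need not be the derivative of $h$, but only a gradient in the sense of Haj{\l}asz \cite{hajlasz}. This freedom is what handles small thresholds in Theorem \ref{main}, nonsmooth $\psi$ in Theorem \ref{general}, and the range $2<p<3$ in Theorem \ref{moment}.

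\section{Proofs}\label{proofs}
We first derive the three examples from the abstract results.

\pf{Proposition \ref{perm}} We use the pair from \cite{chatterjee07}. Let $\pi'$ be $\pi$ composed with the transposition of two independent uniform indices, let $S'$ be the corresponding sum, and let $F=\frac n2(S-S')$. Since $\sum_{i,j}a_{i\pi(j)}=n\mu$, we have $W=S-\mu$. Also $(x-y)^2\le2(x+y)$ for $x,y\in[0,2]$, so
\[
\Delta=\frac1{4n}\sum_{i,j}\bigl(a_{i\pi(i)}+a_{j\pi(j)}-a_{i\pi(j)}-a_{j\pi(i)}\bigr)^2\le S+\mu=W+2\mu.
\]
Apply Theorem \ref{main}$(i)$ and Corollary \ref{affine}$(i)$ with $B=1$ and $C=2\mu$. Here $k(x)$ is proportional to $(x+2\mu)^{2\mu}e^{-x}$, and $a+2\mu=y$. \done

\pf{Proposition \ref{curie}} Again the pair is that of \cite{chatterjee07}. Resample a uniformly chosen spin from its conditional law to get $\sigma'$, and let $F=\sum_i(\sigma_i-\sigma_i')$. With $m_i=m-\sigma_i/n$,
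\[
W=m-\frac1n\sum_i\tanh(\beta m_i+\beta\eta).
\]
As $\tanh$ is $1$-Lipschitz, $W$ is within $\beta/n$ of $m-\tanh(\beta m+\beta\eta)$, and $|W-W'|\le2(1+\beta)/n$. Since $|F|\le2$, we get $\Delta\le2(1+\beta)/n$. Now rescale and use Corollary \ref{affine}$(iii)$. \done

\pf{Proposition \ref{crit}} Keep the same pair, and write $T_\pm=\tanh(x\pm1/n)$. Then $W=\chi(m)$, where $\chi$ is the odd function
\[
\chi(x)=x-\frac{1+x}2\,T_--\frac{1-x}2\,T_+ .
\]
For $x\ge0$ the addition formula gives $T_++T_-\le2\tanh x$, so $\chi(x)\ge x-\tanh x\ge\frac13\tanh^3x$. Thus $|W|\ge\frac13|\tanh m|^3$. Next, $\tanh^2$ is $1$-Lipschitz, so on $[-1,1]$,
\[
0\le\chi'(x)=\frac{1+x}2\,T_-^2+\frac{1-x}2\,T_+^2+\frac{T_+-T_-}2\le\tanh^2x+\frac2n.
\]
Hence $|W-W'|\le\frac2n(\tanh^2m+\frac4n)$. Given $\sigma$, the probability that $\sigma'\ne\sigma$ is
\[
\frac1{2n}\sum_i(1-\sigma_i\tanh m_i)\le\frac12\Bigl(1-m\tanh m+\frac1n\Bigr)\le\frac12\Bigl(1+\frac1n\Bigr).
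\]
Therefore
\[
\Delta\le\frac{\tanh^2m}{n}+\frac9{n^2}\le\psi(|W|),\qquad\text{where }\ \psi(y)=\frac{(3y)^{2/3}}n+\frac9{n^2}.
\]
Theorem \ref{general} applies with $\alpha=2/3$. We have $t_0\le3n^{-3/4}$, because $\psi(3n^{-3/4})\le18n^{-3/2}$. We may assume that $z:=tn^{-1/4}\le1$. Then $t_0/(z^3/3)\le9t^{-3}$, and
\[
\Lambda(z^3/3)=\frac n3\int_0^z\frac{x^5\,dx}{x^2+9/n}\ge\frac n3\int_0^z\Bigl(x^3-\frac{9x}n\Bigr)dx\ge\frac{t^4}{12}-\frac32 .
\]
Since $|\tanh m|\ge z$ implies $|W|\ge z^3/3$, the result follows. \done

\vskip.2in
We now prepare for the abstract theorems. Let $V$ be a bounded Borel map into $\hh$, defined on a Borel set that contains $W$ a.s. By exchangeability and antisymmetry,
\begin{equation}\label{identity}
\ee\langle W,V(W)\rangle=\ee\langle F,V(W)\rangle=\tfrac12\,\ee\langle F,V(W)-V(W')\rangle .
\end{equation}
Suppose also that $|V(z)-V(z')|\le\frac12|z-z'|(\gamma(z)+\gamma(z'))$ on that set, for some Borel $\gamma\ge0$. Then, using exchangeability once more,
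\begin{equation}\label{basic}
\ee\langle W,V(W)\rangle\le\tfrac14\,\ee\bigl((\gamma(W)+\gamma(W'))|W-W'||F|\bigr)=\ee(\gamma(W)\Delta).
\end{equation}

Call $(h,g)$ a \emph{test pair} on an interval $I$ if $h$ and $g$ are nonnegative Borel functions, $h$ is nondecreasing, and
\begin{equation}\label{test}
h(y)-h(x)\le\tfrac12(y-x)(g(x)+g(y))\qquad\text{for all }x\le y\text{ in }I.
\end{equation}
By the trapezoid rule, \eqref{test} holds if $g=h'$ is convex. Call a test pair \emph{radial} if $I=[0,r)$ for some $r\le\infty$ and
\begin{equation}\label{radial}
2h(x)\le x(g(x)+g(y))\qquad\text{for all }x\le y\text{ in }I.
\end{equation}
The first lemma removes all moment assumptions, and also the dimension.

\begin{lmm}\label{key}
Let $(h,g)$ be a test pair on $I$. Let $Y=W$, if $\hh=\rr$, or let $Y=|W|$, if the test pair is radial. Suppose that $Y\in I$ a.s. For $L>0$ put $\theta=L/\max\{L,h\}$. Then
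\begin{equation}\label{trunc}
\ee\bigl(\theta(Y)\,Yh(Y)\bigr)\le\ee\bigl(\theta(Y)g(Y)\Delta\bigr).
\end{equation}
Suppose further that $\Delta\le\psi(Y)$ a.s.\ for a Borel function $\psi\ge0$ on $I$, and that for some constant $c\ge0$,
\[
R(x):=c+xh(x)-\psi(x)g(x)\ge0\qquad\text{on }I.
\]
Then $\ee R(Y)\le c$.
\end{lmm}
\noindent{\bf Proof.} Put $\tilde h=\theta h=\min\{h,L\}$ and $\tilde g=\theta g$, and let $x\le y$. Inequality \eqref{test} reads
\[
h(y)-\tfrac12(y-x)g(y)\le h(x)+\tfrac12(y-x)g(x).
\]
The right side is nonnegative and $0<\theta(y)\le\theta(x)$. So we may multiply the left side by $\theta(y)$ and the right side by $\theta(x)$, which shows that $(\tilde h,\tilde g)$ satisfies \eqref{test}. When $Y=W$, \eqref{trunc} now follows from \eqref{basic}.

In the radial case, adding \eqref{test} and \eqref{radial} gives
\[
h(y)-\tfrac12(x+y)g(y)\le\tfrac12(x+y)g(x)-h(x).
\]
The right side is nonnegative, since \eqref{radial} with $y=x$ gives $h(x)\le xg(x)$. The same multiplication yields
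\begin{equation}\label{sum}
\tilde h(x)+\tilde h(y)\le\tfrac12(x+y)(\tilde g(x)+\tilde g(y)).
\end{equation}
Note that $h(0)=0$, and define $V(x\xi)=\tilde h(x)\xi$ for $x\in I$ and unit vectors $\xi$. For fixed $x$ and $y$, both sides of
\[
|V(x\xi)-V(y\xi')|^2\le\tfrac14|x\xi-y\xi'|^2(\tilde g(x)+\tilde g(y))^2
\]
are affine functions of $\langle\xi,\xi'\rangle\in[-1,1]$. The inequality holds at $1$ by \eqref{test} for $(\tilde h,\tilde g)$, and at $-1$ by \eqref{sum}. So it always holds, and \eqref{basic} gives \eqref{trunc}.

For the last claim, note that $0\le\theta\psi g\le c+L|x|$, so that $(\theta\psi g)(Y)$ is integrable. Hence \eqref{trunc} gives $\ee(\theta(Y)R(Y))\le c$. Let $L\to\infty$ and use monotone convergence. \done

\begin{lmm}\label{mills}
In the setting of Theorem \ref{main}, $k$ tends to $0$ at both ends of $J$, and $\rho$ is integrable on $J$. Moreover $\psi M'=1+xM$ and $\psi N'=1+xN$, and $M,M',M'',M'''$ are positive on $J$.
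\end{lmm}
\noindent{\bf Proof.} A finite endpoint of $J$ is a nonzero root of $\psi$, and $\psi(x)=O(x^2)$ at infinity. So $\Lambda\to\infty$ at both ends. Since $k'=-x\rho$, we get $\int_J|x|\rho=2$, so $\rho$ is integrable. The two differential equations also follow from $k'=-x\rho$.

Let $I_j(x)=\int_\ell^x(x-y)^j\rho(y)\,dy$. If $\ell=-\infty$, then $A<1/2$ implies that $k(y)=O(|y|^{-2-\epsilon})$ as $y\to-\infty$, for some $\epsilon>0$. So $I_0,\dots,I_3$ are finite, and no boundary terms appear at $\ell$ below. Integrating $y\rho(y)(x-y)^j$ by parts gives $xI_0-I_1=-k$ and, for $j=1,2$,
\begin{align*}
xI_j-I_{j+1}&=-j\int_\ell^x(x-y)^{j-1}\psi(y)\rho(y)\,dy\\
&=-j\bigl(\psi(x) I_{j-1}-\psi'(x)I_j+AI_{j+1}\bigr).
\end{align*}
These identities say that
\[
\Bigl(\frac{I_j}{\psi^jk}\Bigr)'=(1-jA)\,\frac{I_{j+1}}{\psi^{j+1}k},\qquad j=0,1,2.
\]
Since $M=I_0/k$, we obtain
\begin{equation}\label{derivs}
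M'=\frac{I_1}{\psi k},\qquad M''=\frac{(1-A)I_2}{\psi^2k},\qquad M'''=\frac{(1-A)(1-2A)I_3}{\psi^3k},
\end{equation}
and all of these are positive. \done

\vskip.1in
All of our extremal pairs come from the next lemma.

\begin{lmm}\label{build}
Let $w$ be a positive function on a finite set $\mathcal S\subset\rr$. Let $c$ be a symmetric nonnegative function on $\mathcal S^2$ with $\sum_yc(x,y)(x-y)=xw(x)$ for all $x$. Then there is an elementary pair such that $\pp\{W=x\}$ is proportional to $w(x)$, and on $\{W=x\}$ the value of $\Delta$ is
\[
\Delta(x)=\frac1{2w(x)}\sum_yc(x,y)(x-y)^2 .
\]
\end{lmm}
\noindent{\bf Proof.} For small $\epsilon>0$, move from $x$ to $y\ne x$ with probability $\epsilon c(x,y)/w(x)$, and otherwise stay at $x$. This chain is reversible with respect to $w$. Let $(X,X')$ be one stationary step, and let $F=(X-X')/\epsilon$. \done

\vskip.1in
We mostly use the following special case. Take points $x_0>\dots>x_n$ with $x_0>0>x_n$, and a function $\psi$ that is positive at these points. Write $d_j=x_j-x_{j+1}$ and $\lambda(x)=x/\psi(x)$. Set $\kappa_0=x_0$ and $w_0=1$. For $0<j<n$ set
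\begin{equation}\label{chain}
\kappa_j=\kappa_{j-1}\,\frac{2+\lambda(x_j)d_{j-1}}{2-\lambda(x_j)d_j},\qquad w_j=\frac{\kappa_{j-1}d_{j-1}+\kappa_jd_j}{2\psi(x_j)},
\end{equation}
and finally set $w_n=\kappa_{n-1}/|x_n|$. Suppose that all numerators and denominators in \eqref{chain} are positive. Since $\kappa_j-\kappa_{j-1}=x_jw_j$ for $0<j<n$, Lemma \ref{build} applies with $c(x_j,x_{j+1})=\kappa_j/d_j$ and $c=0$ between non-neighbors. We call the resulting pair the \emph{chain on} $x_0,\dots,x_n$. It satisfies
\[
\Delta(x_0)=\tfrac12x_0d_0,\qquad\Delta(x_j)=\psi(x_j)\ \ (0<j<n),\qquad\Delta(x_n)=\tfrac12|x_n|d_{n-1}.
\]
Suppose that some of the points form a grid of mesh $\delta\to0$ on a fixed compact interval where $\psi$ is continuous and positive. Then, uniformly over the interior points of the grid,
\begin{equation}\label{mesh}
\log\frac{\kappa_j}{\kappa_{j-1}}=\delta\lambda(x_j)+O(\delta^3),\qquad w_j=(1+O(\delta))\,\frac{\delta\kappa_j}{\psi(x_j)}.
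\end{equation}
So along the grid, $\kappa_j$ is asymptotically proportional to $e^{-\Lambda(x_j)}$.

\pf{Theorem \ref{main}} We first show that $W$ avoids the boundary. Let $U$ be the set of finite endpoints of $J$ in case $(i)$. In case $(ii)$, where $|W|\le r$ because $\Delta\ge0$, let $U$ be the sphere of radius $r$ (empty if $r=\infty$). We have $\Delta=0$ on $\{W\in U\}$. Hence $|W-W'||F|=0$ a.s.\ on $\{W\in U\}$, and by exchangeability also on $\{W'\in U\}$. Now \eqref{identity} with $V(z)=z1_U(z)$ gives $\ee(|W|^21_U(W))=0$. So $W\in J$ a.s.\ in case $(i)$, and $|W|<r$ a.s.\ in case $(ii)$. This proves the last sentence of the theorem.

The quadratic $P(x)=2\psi(x)+x(t-x)$ has leading coefficient $2A-1<0$, and it is positive at $0$ and at $t$. Thus $u$ is well defined, and
\[
P(x)=(x+u)D(x),
\]
where $D$ is affine, decreasing, and positive on $(-\infty,t]$. On $[-u,0)$ we have $2\psi(x)\ge-x(t-x)>0$, so $-u\in J$. Since $a<t$, we also see that $a>-u$ if and only if $P(a)>0$, and in that case $a\in J$.

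\smallskip
\noindent\emph{The first bound in $(i)$.} Define
\[
h(x)=\frac1u-\frac{t-x}{uD(x)},\quad g(x)=\frac2{uD(x)}\qquad\text{for }x<t,
\]
and $h=1/u$, $g=0$ on $[t,\infty)$. The function $h$ is bounded. For $x<y\le t$,
\[
0\le h(y)-h(x)=\frac{(y-x)D(t)}{uD(x)D(y)}\le\tfrac12(y-x)g(x).
\]
As $h$ is constant on $[t,\infty)$, it is nondecreasing and \eqref{test} holds for all $x\le y$. So \eqref{basic} gives $\ee(Wh(W))\le\ee(\psi(W)g(W))$. For $x<t$,
\[
1+xh(x)-\psi(x)g(x)=1+\frac xu-\frac{P(x)}{uD(x)}=0,
\]
which also shows that $\psi(W)g(W)$ is integrable. For $x\ge t$, the left side equals $1+x/u\ge1+t/u$. Taking expectations, we get $(1+t/u)\,\pp\{W\ge t\}\le1$.

\smallskip
\noindent\emph{The second bound in $(i)$.} Here we use only that $a\in J$. Let $h=M$ on $(\ell,a]$, and let
\[
h(x)=M(a)+M'(a)(x-a)+\tfrac12M''(a)(x-a)^2\qquad\text{for }x\ge a.
\]
Let $g=h'$. By Lemma \ref{mills}, $h$ and $g$ are positive and $g$ is convex, so $(h,g)$ is a test pair on $J$.

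The function $R=1+xh-\psi h'$ vanishes on $(\ell,a]$. To the right of $a$ it is a cubic with leading coefficient $(\frac12-A)M''(a)$. Moreover, as $x\downarrow a$,
\[
R=x(h-M)-\psi\,(h-M)'=\tfrac12\psi(a)M'''(a)(x-a)^2+O((x-a)^3).
\]
Consequently
\begin{equation}\label{cubic}
R(x)=\tfrac12\psi(a)M'''(a)(x-a)_+^2+(\tfrac12-A)M''(a)(x-a)_+^3 .
\end{equation}
This is nonnegative and nondecreasing, so Lemma \ref{key} gives $\pp\{W\ge t\}\le1/R(t)$. Since $h'$ is affine on $[a,t]$ and $t(t-a)/2=\psi(t)$, we have
\[
th(t)=tM(a)+\psi(t)\bigl(M'(a)+h'(t)\bigr).
\]
Therefore $R(t)=1+tM(a)+\psi(t)M'(a)$, as required.

\smallskip
\noindent\emph{The bounds in $(ii)$.} The radial test pair $h(x)=x$, $g(x)=1$, with $c=C$, has $R(x)=(1-A)x^2$. Lemma \ref{key} and Markov's inequality give the first bound.

Now let $a>0$. Since $\psi$ is even, $N(x)=\frac12(M(x)-M(-x))$. By Lemma \ref{mills}, $N$ and its first three derivatives are nonnegative on $[0,r)$. Define $h$ and $g=h'$ on $[0,r)$ as in the previous step, with $N$ in place of $M$. This test pair is radial, because $h(0)=0$ and $g$ is nondecreasing. The computation of $R$ is unchanged, and Lemma \ref{key} gives the second bound.

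\smallskip
\noindent\emph{Exactness in $(i)$.} If $a\le-u$, take the chain on the two points $t,-u$. Then $\Delta(-u)=\psi(-u)$ and $\Delta(t)=\frac12t(t+u)\le\frac12t(t-a)=\psi(t)$, while $\pp\{W=t\}=u/(t+u)$.

If $a>-u$, fix $b$ with $\ell<b<\min\{a,0\}$. Take the chain on $x_0=t$ followed by a grid $a=x_1>\dots>x_n=b$ of mesh $\delta$. As $\delta\to0$,
\[
\kappa_1\to\kappa:=t+\frac{a\psi(t)}{\psi(a)}=\frac{tP(a)}{2\psi(a)}>0,\qquad w_1\to\frac{\psi(t)}{\psi(a)}.
\]
So for small $\delta$ the chain is well defined. It satisfies $\Delta\le\psi(W)$, because $\Delta(t)=\psi(t)$ and $\Delta(b)=|b|\delta/2$. By \eqref{mesh},
\[
\frac1{\pp\{W=t\}}=\sum_jw_j\ \longrightarrow\ 1+\frac{\psi(t)}{\psi(a)}+\frac\kappa{k(a)}\Bigl(\int_b^a\rho(y)\,dy+\frac{k(b)}{|b|}\Bigr).
\]
As $b\downarrow\ell$, the right side tends to
\[
1+\frac{\psi(t)}{\psi(a)}+\kappa M(a)=1+tM(a)+\psi(t)\,\frac{1+aM(a)}{\psi(a)}=\frac1{Q(t)}.
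\]

\smallskip
\noindent\emph{Exactness in $(ii)$.} If $t^2\le\psi(t)$, the chain on $t,-t$ has $\Delta=t^2\le\psi(t)$ and $|W|=t$.

If $\psi(t)<t^2\le2\psi(t)$, apply Lemma \ref{build} on $\{-t,0,t\}$ with
\begin{gather*}
w(\pm t)=1,\qquad w(0)=\frac{2(t^2-\psi(t))}C,\\
c(0,\pm t)=\frac{2(t^2-\psi(t))}{t^2},\qquad c(t,-t)=\frac{2\psi(t)-t^2}{2t^2}.
\end{gather*}
Then $\Delta=\psi(W)$ and $\pp\{|W|=t\}=C/((1-A)t^2)$. These two cases cover $a\le0$.

If $a>0$, take the chain on $t$, a grid of mesh $\delta$ from $a$ to $-a$, and $-t$. The ratios $\kappa_j/\kappa_{j-1}$ at opposite points are reciprocal. Hence $\kappa_{n-1-j}=\kappa_j$ and $w_{n-j}=w_j$. We have $\Delta=\psi(W)$ and, as before,
\[
\frac1{\pp\{|W|=t\}}=\frac12\sum_jw_j\ \longrightarrow\ 1+\frac{\psi(t)}{\psi(a)}+\kappa N(a)=\frac1{Q_2(t)}.
\]
The theorem is proved. \done

\pf{Corollary \ref{affine}} When $A=0$ we have $\psi(a)=\psi(t)(1-2B/t)$ and $P(a)=4\psi(t)(t^2-2Bt-C)/t^2$. So $a>-u$ exactly when $t>B+\sqrt{B^2+C}$. In that case $\kappa=2(t^2-2Bt-C)/(t-2B)$, and $(i)$ follows from $1/Q(t)=1+\psi(t)/\psi(a)+\kappa M(a)$.

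Let $B\ge0$ and $t\to\infty$. Then $t-a$ stays bounded, so $\Lambda(t)-\Lambda(a)\sim(t-a)t/\psi(t)=2$. By $(i)$,
\[
\frac1{Q(t)}\sim2tM(a)\sim\frac{2t}{e^2k(t)}\int_J\rho .
\]
Also $\int_t^\infty\rho\sim k(t)/t$, because $(k(t)/t)'=-\rho(t)(1+\psi(t)/t^2)$. This proves $(ii)$.

For $(iii)$ let $\psi\equiv1$, $a=t-2/t$ and $G(t)=1+tM(a)+M'(a)$. Since $J=\rr$, the proof of the second bound in Theorem \ref{main}$(i)$ gives $\pp\{W\ge t\}\le1/G(t)$ for all $t>0$. By $(ii)$, $G\,\bphi\to2/e^2$. So for the first inequality it suffices to show that $G\,\bphi$ is decreasing.

Unless an argument is shown, $M$ and its derivatives are evaluated at $a$. From $M'=1+aM$ and $M''=M+aM'$ we get
\[
G=2M'+\frac2tM=\frac2{t^2}(tM''+2M'),
\]
and then
\[
G'=\Bigl(2M''+\frac2tM'\Bigr)\Bigl(1+\frac2{t^2}\Bigr)-\frac2{t^2}M=tG+\frac2{t^2}M''.
\]
The function $I_2$ is the convolution of the log-concave functions $x_+^2$ and $e^{-x^2/2}$, so it is log-concave \cite{prekopa}. This means that $I_0I_2\le2I_1^2$, or by \eqref{derivs}, that $MM''\le2(M')^2$. Thus $y=M''/M'$ satisfies $y-a=M/M'\le2/y$. In other words $y-2/y\le t-2/t$, and so $y\le t$. It follows that
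\[
\frac{G'(t)}{G(t)}=t+\frac1{t+2/y}\le\frac{t^3+3t}{t^2+2}<\frac{\varphi(t)}{\bphi(t)}.
\]
The last step holds because $0<M'''(-t)=t^2+2-(t^3+3t)\bphi(t)/\varphi(t)$. Hence $G\,\bphi$ decreases.

Since $Q_2$ is a supremum over real-valued pairs, $Q_2\le2/G\le e^2\,\bphi$, which gives the second inequality. Finally, $N(a)\sim M(a)/2$ shows that $Q_2\sim2Q$. So both constants are optimal, by $(ii)$ and exactness. \done

\pf{Theorem \ref{general}} The two monotonicity assumptions make $\psi$ continuous on $(0,\infty)$. Put $\lambda(x)=x/\psi(x)$ and $\omega(x)=x^2/\psi(x)$. Then
\[
\omega(y)/\omega(x)\ge(y/x)^{2-\alpha}\qquad\text{for }0<x\le y,
\]
so $\omega$ increases strictly from $0$ to $\infty$. We have $\omega(t_0)=1/2$. Define $s$ by $\omega(s)=6$. The last display gives
\begin{equation}\label{scale}
s\le12^{1/(2-\alpha)}t_0,\qquad\Lambda(s)\le\frac6{2-\alpha},\qquad\int_s^\infty\frac{dz}{z\omega(z)}\le\frac1{6(2-\alpha)}.
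\end{equation}
Since $43/6+\log12<10$, the upper bound will follow from
\begin{equation}\label{goal}
\pp\{|W|\ge t\}\le\frac{192\,s}t\exp\Bigl(\frac{43}{6(2-\alpha)}-\Lambda(t)\Bigr).
\end{equation}
For $t>s$ put $b=t(1-3/\omega(t))$. Then $t/2\le b<t$, and
\begin{equation}\label{loss}
\Lambda(t)-\Lambda(b)\le-\omega(t)\log(1-3/\omega(t))\le6\log2.
\end{equation}
If $t\le s$, or if $t>s$ and $b<s$, then $t\le2s$ and $\Lambda(t)\le\Lambda(s)+6\log2$. The right side of \eqref{goal} then exceeds $1$. So assume that $s\le b<t$.

For $x\ge s$, define the increasing function
\[
H(x)=\exp\int_s^x\Bigl(\omega(z)-\frac7{\omega(z)}\Bigr)\frac{dz}z .
\]
The term $7/\omega$ will pay for the possible irregularity of $\psi$. Define $h$ and $g$ as follows:
\[
\begin{array}{l|l|l}
\text{range}&h(x)&g(x)\\ \hline
0\le x\le s/2&0&0\\
s/2<x<s&2x/s-1&6/s\\
s\le x<t&H(\min\{x,b\})&\lambda(x)h(x)\\
x\ge t&H(b)&\frac23\lambda(x)h(x)
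\end{array}
\]
Note that $h(s)=1$ and $g(s)=6/s$. We have $2h(x)\le xg(x)$ everywhere, which gives \eqref{radial}. We now verify \eqref{test} for $x<y$.

If $y\le s/2$, there is nothing to prove. If $s/2<y\le s$, then \eqref{test} holds because $h$ is $(2/s)$-Lipschitz on $[0,s]$ and $g(y)=6/s$. If $y\ge t$, then either $x\ge b$ and $h(x)=h(y)$, or $x<b$ and
\[
\tfrac12(y-x)g(y)=\tfrac13(1-x/y)\,\omega(y)h(y)\ge\tfrac13(1-b/t)\,\omega(t)h(y)=h(y).
\]

It remains to treat $s<y<t$. Write $\omega=\omega(y)$, $\epsilon=1-x/y$ and $q=\frac12(y-x)\lambda(y)=\frac12\epsilon\omega$. If $q\ge1$, then again $\frac12(y-x)g(y)\ge h(y)$. So let $q<1$. Then $\epsilon<1/3$, and in particular $x>s/2$.

Suppose first that $x\ge s$. Since $\psi$ is nondecreasing, $\lambda(x)\ge(1-\epsilon)\lambda(y)$. So \eqref{test} will follow from
\begin{equation}\label{ratio}
\log\frac{h(y)}{h(x)}\le\log\frac{1+q(1-\epsilon)}{1-q}.
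\end{equation}
We have $\epsilon\le\log(y/x)\le\epsilon+\epsilon^2$. Hence the left side of \eqref{ratio} is at most
\[
\Bigl(\omega-\frac7\omega\Bigr)\log\frac yx\le\omega(\epsilon+\epsilon^2)-\frac{7\epsilon}\omega=2q+\frac{4q^2}\omega-\frac{14q}{\omega^2}.
\]
The right side of \eqref{ratio} is at least
\[
\log\frac{1+q}{1-q}-q\epsilon\ge2q+\frac{2q^3}3-\frac{2q^2}\omega .
\]
The second estimate minus the first is $\frac23q\,(q^2-9q/\omega+21/\omega^2)$, which is positive since $9^2<4\cdot21$. This proves \eqref{ratio}.

If instead $s/2<x<s$, then $g(x)=g(s)$, and we add the inequalities \eqref{test} for $(x,s)$ and $(s,y)$:
\[
h(y)-h(x)\le\tfrac12(s-x)g(x)+\tfrac12(y-s)(g(x)+g(y)).
\]
Here the first term uses that $h$ is $(2/s)$-Lipschitz on $[0,s]$. The right side is at most $\frac12(y-x)(g(x)+g(y))$. Thus $(h,g)$ is a radial test pair.

Now let $R=s+xh-\psi g$. On $[0,s)$ we have $\psi g\le6\psi(s)/s=s$, so $R\ge0$. On $[s,t)$ we have $R=s$. On $[t,\infty)$ we have $R\ge tH(b)/3$. Lemma \ref{key} gives
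\[
\pp\{|W|\ge t\}\le\frac{3s}{tH(b)}.
\]
By \eqref{scale} and \eqref{loss}, $\log H(b)\ge\Lambda(t)-6\log2-\frac{43}{6(2-\alpha)}$. This proves \eqref{goal}.

For the converse, extend $\psi$ to an even function. Take the chain on a grid $t=x_0>\dots>x_{n-1}=t_0$ of mesh $\delta$, followed by $x_n=-t_0$. The last denominator in the recursion for $\kappa_j$ is $2-2\omega(t_0)=1$, so the chain is well defined for small $\delta$. It satisfies $\Delta\le\psi(|W|)$, since $\Delta(t)=t\delta/2$ and $\Delta(-t_0)=t_0^2$. By \eqref{mesh},
\[
\kappa_{n-1}\to2te^{\Lambda(t)-\Lambda(t_0)}<2te^{\Lambda(t)}.
\]
Finally, $t_0\sum_jw_j\le\sum_j|x_j|w_j=2\kappa_{n-1}$. Hence $\pp\{W=t\}\ge t_0/(2\kappa_{n-1})$, which exceeds $t_0e^{-\Lambda(t)}/(4t)$ for small $\delta$. \done

\pf{Theorem \ref{moment}} Let $h(x)=x^{p-1}$ and $g(x)=c_px^{p-2}$ on $[0,\infty)$. If $p=2$ or $p\ge3$, then $g=h'$ is convex. If $2<p<3$ and $0\le x\le y$, then $yx^{p-2}\ge xy^{p-2}$, so that
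\[
y^{p-1}-x^{p-1}\le(y-x)(x^{p-2}+y^{p-2}).
\]
In all cases \eqref{test} holds, and \eqref{radial} is clear. Put $m_L=\ee(\theta(|W|)|W|^p)$, which is at most $L\,\ee|W|<\infty$. By \eqref{trunc}, H\"older's inequality and $\theta\le1$,
\[
m_L\le c_p\,\ee\bigl(\theta(|W|)|W|^{p-2}\Delta\bigr)\le c_p\,m_L^{1-2/p}(\ee\Delta^{p/2})^{2/p}.
\]
Rearranging and letting $L\to\infty$ proves the inequality.

Now suppose that the inequality holds for all elementary pairs with some $c$ in place of $c_p$. The chain on the two points $1,-\epsilon$ has
\[
\pp\{W=1\}=\frac\epsilon{1+\epsilon},\qquad\Delta(1)=\frac{1+\epsilon}2,\qquad\Delta(-\epsilon)=\frac{\epsilon(1+\epsilon)}2 .
\]
Taking $\epsilon=1$ gives $c\ge1$. If $p>2$ and $\epsilon\to0$, then $\ee|W|^p\sim\epsilon$ and $\ee\Delta^{p/2}\sim2^{-p/2}\epsilon$, so $c\ge2$.

If $p>3$, take $\psi(x)=Ax^2+1$ with $1/(p-1)<A<1/2$. Then $k(x)=(1+Ax^2)^{-1/(2A)}$. As $t\to\infty$ we have $a\sim(1-2A)t$, and so $1/Q(t)=O(t^{1+1/A})$ and $t^pQ(t)\to\infty$. By Theorem \ref{main}, there are elementary pairs with $\Delta\le AW^2+1$ and $\|W\|_p$ arbitrarily large. For these pairs $\|W\|_p^2\le c\,(A\|W\|_p^2+1)$, which forces $c\ge1/A$. Letting $A\downarrow1/(p-1)$ gives $c\ge p-1$.

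Lastly, let $0<p<2$. Take $x_j=1-2j/n$ for $0\le j\le n$, with weights $w_0=w_n=1$ and $w_j=n^{-2}$ otherwise. For $j<n$, the sums $\kappa_j=\sum_{i\le j}x_iw_i$ lie in $[1,2]$. Apply Lemma \ref{build} with $c(x_j,x_{j+1})=n\kappa_j/2$. Then $\Delta(\pm1)=1/n$, $\Delta\le4n$ everywhere, and $\pp\{|W|<1\}\le1/n$. As $n\to\infty$, we get $\ee|W|^p\to1$, while $\ee\Delta^{p/2}\le n^{-p/2}+(4n)^{p/2}/n\to0$. \done

\end{document}
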